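\documentclass[english,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{float,amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\begin{document}

\title{Perfect simulation using atomic regeneration:\\
a short proof via the ballot formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a Markov kernel $\Pi$ moves from every state to a known point
with probability at least $\beta>0$. Lee, Doucet and {\L}atuszy{\'n}ski showed
that its invariant distribution can then be sampled exactly, given only
$\beta$ and a simulator of $\Pi$, with at most $24/\beta$ simulations on
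average when $\beta\leq1/2$. Their proof rests on Huber's multi-stage
Bernoulli factory. We give a short, self-contained proof in which that factory
is replaced by one simple random walk, run until it hits zero. Exactness
follows by comparing two ballot numbers, and the cost follows from the drift
of the walk. The resulting bound is $18/\beta$ for every $\beta\in(0,1]$, and
an optional early stop lowers it to $9/\beta$. The application to Feynman--Kac
path measures carries over.
\end{abstract}
{\small Keywords: Ballot formula; Bernoulli factory; Markov chain Monte Carlo;
Perfect simulation; Regeneration.}

\section{Introduction\label{sec:intro}}

Let $\Pi$ be a Markov kernel on a measurable space
$(\mathsf{X},\mathcal{B}(\mathsf{X}))$, with invariant probability measure
$\pi$. We wish to sample exactly from $\pi$ when $\Pi(x,\cdot)$ can be
simulated but no transition probability or density can be evaluated. We assume
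that a point $a\in\mathsf{X}$, with $\{a\}$ measurable, and a constant
$\beta\in(0,1]$ are known such that
\begin{equation}
p(x):=\Pi(x,\{a\})\geq\beta,\qquad x\in\mathsf{X}.\label{eq:atom}
\end{equation}
The main result of \citet{LDL} is that this suffices, and that
$\mathcal{O}(\beta^{-1})$ draws from $\Pi$ are enough on average. It is
contained in their Algorithms~4 and~5 and Propositions~1--4. Both algorithms
are exact for any value of a tuning parameter $\epsilon\in(0,\beta)$. For
$\beta\leq1/2$ and $\epsilon=\beta/2$, both use at most
$12/\epsilon=24/\beta$ draws on average.

By a classical regeneration argument, the task reduces to producing a coin of
bias $\epsilon/p$ from a coin of unknown bias $p\geq\beta$. This is a
Bernoulli factory problem \citep{AGT,KO}, and it holds the difficulty of the
theorem. \citet{LDL} reduce it further to multiplying an unknown bias by a
constant greater than one, and then apply the linear factory of \citet{H16}
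together with its running time analysis.

Earlier linear factories were built from polynomial envelopes
\citep{NP,LKPR,FH}. Huber instead expresses the desired bias as the
probability that a random walk ever hits zero. His walk drifts away from zero,
so it has to be interrupted. Whenever it reaches a threshold it is killed with
some probability, and if it survives then both its parameters and the
threshold are changed. Bounding the cost requires a sum over infinitely many
such stages. The shortest treatment known to us, \citet{H19}, keeps this
structure. So do the recent self-contained linear factory of
\citet[Appendix~A]{PN} and the division factory of \citet[Lemma~2.1]{LWYZ}.

The contribution of this note is a proof that needs no thresholds, killing or
stages. We let the walk drift \emph{towards} zero, so that it stops by itself,
and we read the answer from its duration. If a simple random walk steps up
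with probability $u$ and down with probability $d=1-u>u$, and $A$ counts its
upward steps on the way from $1$ to $0$, then
\begin{equation}
\mathbb{E}\left[\frac{A}{A+2}\right]=\frac{1}{3}\cdot\frac{u}{d}.
\label{eq:intro}
\end{equation}
The random variable on the left lies in $[0,1]$, so it can be used as a
success probability. It is also easy to make $u/d$ a known multiple of $1/p$.
This gives the required coin directly. Identity (\ref{eq:intro}) is a one-line
consequence of the ballot formula, and we discuss its classical relatives in
Section~\ref{sec:discussion}.

Section~\ref{sec:regen} recalls the regenerative reduction.
Section~\ref{sec:main} gives the factory and the theorem.
Section~\ref{sec:fk} records the consequence for Feynman--Kac models, and
Section~\ref{sec:discussion} compares the argument with related work. The
entire proof of the theorem is in Appendix~\ref{app:main}.

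\section{Regeneration and perfect simulation\label{sec:regen}}

We write $\delta_{a}$ for the point mass at $a$. For a measure $\nu$ and a
non-negative kernel $K$ we set $\nu K(B):=\int\nu({\rm d}x)K(x,B)$, and
$K^{j}$ denotes the $j$th iterate of $K$. A $p$-coin is a source of
independent ${\rm Bernoulli}(p)$ variables, called flips. The cost of a
sampler is its number of draws from $\Pi$. One draw $Y\sim\Pi(x,\cdot)$
provides one flip $\mathbb{I}\{Y=a\}$ of a $p(x)$-coin.

This section follows \citet{LDL}, who build on the splitting construction of
\citet{Num} and \citet{AN}, the multigamma coupler of \citet{MG} and the
mixture representation of \citet{HR}. Both of their samplers can be run given
a solution to the following problem.

\begin{problem}
\label{prob}The constants $0<\epsilon<\beta$ are known. Use a $p$-coin, where
$p\in[\beta,1]$ is unknown, to produce a flip of an $\epsilon/p$-coin in
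almost surely finite time.
\end{problem}

Given a solution, define a \emph{trial from $x$} as follows. Draw
$Y\sim\Pi(x,\cdot)$. If $Y=a$, flip an $\epsilon/p(x)$-coin using fresh draws
from $\Pi(x,\cdot)$, and call the trial \emph{marked} if the result is $1$.
All other trials are \emph{unmarked}. A trial is thus marked with probability
$\epsilon$ whatever the value of $x$.

\begin{algorithm}[H]
\caption{Perfect simulation by imputation\label{alg:imp}}
\begin{enumerate}
\item Set $x=a$.
\item Run a trial from $x$. If it is marked, output $x$ and stop. Otherwise
set $x=Y$ and repeat this step.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{Perfect simulation by the multigamma coupler\label{alg:multi}}
\begin{enumerate}
\item Set $x=a$ and draw $J$ with
$\mathbb{P}(J=j)=\epsilon(1-\epsilon)^{j}$, $j\geq0$.
\item Do the following $J$ times: run trials from $x$ until one is unmarked,
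and set $x$ equal to the value $Y$ of that trial.
\item Output $x$.
\end{enumerate}
\end{algorithm}

\begin{prop}
\label{prop:regen}Assume (\ref{eq:atom}), and suppose that a solution to
Problem~\ref{prob} uses at most $c/p$ flips on average for every
$p\in[\beta,1]$. Then Algorithms~\ref{alg:imp} and~\ref{alg:multi} each output
a sample from $\pi$, at expected cost at most $(1+c)/\epsilon$.
\end{prop}

\section{Perfect simulation via the ballot formula\label{sec:main}}

\subsection{A Bernoulli factory algorithm}

Algorithm~\ref{alg:coin} has two parameters, an integer $k\geq1$ and a number
$\theta>0$, and both stay fixed while it runs. The case $k=1$, which
corresponds to (\ref{eq:intro}), is enough for perfect simulation. Larger
values of $k$ allow $\epsilon$ to be anywhere in $(0,\beta)$, with the same
proof.

\begin{algorithm}[H]
\caption{Flip a coin with bias proportional to $1/p$\label{alg:coin}}
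\begin{enumerate}
\item Set $S=k$ and $A=0$.
\item While $S>0$, play the following round. With probability
$\theta/(1+\theta)$, add $1$ to both $S$ and $A$. Otherwise flip the $p$-coin
and subtract the result from $S$.
\item Draw $U$ uniformly on $[0,1]$ and output $\mathbb{I}\{U<A/(A+k+1)\}$.
\end{enumerate}
\end{algorithm}

\begin{prop}
\label{prop:coin}If $\theta<p\leq1$, then Algorithm~\ref{alg:coin} stops
almost surely, uses at most $k/(p-\theta)$ flips on average, and outputs $1$
with probability
\[
\frac{k}{k+2}\cdot\frac{\theta}{p}.
\]
\end{prop}

\subsection{Exactness and computational cost of Algorithms~\ref{alg:imp}
and~\ref{alg:multi}}

Together the two propositions give the result of \citet{LDL}, with $18$ in
place of $24$.

\begin{thm}
\label{thm:main}Assume (\ref{eq:atom}) and let $\epsilon\in(0,\beta)$. Choose
$k$ large enough that $\theta:=\epsilon(k+2)/k<\beta$, and use
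Algorithm~\ref{alg:coin} to solve Problem~\ref{prob}. Then
Algorithms~\ref{alg:imp} and~\ref{alg:multi} each stop almost surely and
output a sample from $\pi$. The expected number of draws from $\Pi$ is at most
\[
\frac{1}{\epsilon}\left(1+\frac{k\beta}{\beta-\theta}\right).
\]
For $\epsilon=\beta/6$ and $k=1$ this bound is $18/\beta$.
\end{thm}

The remaining work is of the same order, since the expected number of rounds
in Algorithm~\ref{alg:coin} is $1+\theta<2$ times the expected number of
flips.

\subsection{An optional early stop\label{sub:early}}

Theorem~\ref{thm:main} attains its bound with a smaller $\epsilon$ than the
value $\beta/2$ recommended by \citet{LDL}. Their constants can be improved at
that value too. The ratio $A/(A+k+1)$ never decreases during
Algorithm~\ref{alg:coin}. We may therefore draw $U$ at the start, and stop
with output $1$ as soon as the ratio exceeds $U$.

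\begin{prop}
\label{prop:early}With this early stop, and for all $p\in[\theta,1]$,
Algorithm~\ref{alg:coin} outputs $1$ with probability $k\theta/\{(k+2)p\}$ and
uses at most $k(k+1)/p$ flips on average.
\end{prop}

We can now take $\theta=\beta$ and apply Proposition~\ref{prop:regen} with
$c=k(k+1)$. For $k=1$ we have $\epsilon=\beta/3$, and the expected cost is at
most $9/\beta$. For $k=2$ we have $\epsilon=\beta/2$, and the expected cost is
at most $7/\epsilon$, compared with $12/\epsilon$ in \citet{LDL}.

The second coin used by those authors, of bias $\{1-p(x)\}/(1-\epsilon)$, is
also available. Run trials from $x$ until one is unmarked, and report
$\mathbb{I}\{Y\neq a\}$. For $\epsilon=\beta/2\leq1/4$ this takes at most
$7/(1-\epsilon)\leq28/3$ flips on average, compared with $11$ in their
Proposition~4.

\section{Perfect simulation from a Feynman--Kac path measure\label{sec:fk}}

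For completeness we derive the principal application in
\citet[Section~5]{LDL}. The construction is theirs, and it uses the same
external bound on the conditional Sequential Monte Carlo kernel.

Let $Z_{1},\ldots,Z_{n}$ be a Markov chain on $\mathsf{Z}$, and let
$G_{1},\ldots,G_{n}$ be non-negative potential functions. Put $\gamma_{0}:=1$
and $\gamma_{t}:=\mathbb{E}\prod_{i=1}^{t}G_{i}(Z_{i})$, assumed positive and
finite. The target $\pi$ on $\mathsf{Z}^{n}$ has density
$\gamma_{n}^{-1}\prod_{i=1}^{n}G_{i}(z_{i})$ with respect to the law of the
chain. Define
\[
F:=\max_{1\leq s\leq t\leq n}\ \sup_{z\in\mathsf{Z}}\ 
\frac{\gamma_{s-1}}{\gamma_{t}}\,
\mathbb{E}\left[\prod_{i=s}^{t}G_{i}(Z_{i})\,\middle|\,Z_{s}=z\right].
\]
The iterated conditional Sequential Monte Carlo kernel $P_{N}$ with $N\geq2$
particles \citep{ADH} leaves $\pi$ invariant, and one draw from it takes
$\mathcal{O}(Nn)$ time. When $F<\infty$, the bound of \citet{ALV}, in the form
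quoted by \citet[Section~5.4]{LDL}, is
\begin{equation}
P_{N}(x,\cdot)\geq\left(\frac{N-1}{N+2(F-1)}\right)^{n}\pi(\cdot)
\qquad\text{for all }x.\label{eq:alv}
\end{equation}

To create an atom, adjoin a state $a$ to $\mathsf{Z}$ and give it potential
$\psi_{t}>0$ at time $t$. With probability $1/2$ the extended chain starts at
$a$ and stays there, and otherwise it is the original chain. Let
$\check{\gamma}_{t}$, $\check{\pi}$, $\check{F}$ and $\check{P}_{N}$ refer to
this extended model.

\begin{cor}
\label{cor:fk}Suppose that finite constants $\bar{F}\geq F$ and $L\geq1$ are
known, where
\[
L^{-1}\leq\psi_{s}\cdots\psi_{t}\,\gamma_{s-1}/\gamma_{t}\leq L,
\qquad1\leq s\leq t\leq n.
\]
Let $N:=1+\lceil(2\bar{F}L-1)n\rceil$. Then a sample from $\pi$ can be
obtained with at most $18e(1+L)^{2}$ draws from $\check{P}_{N}$ on average. If
$\bar{F}$ and $L$ are bounded in $n$, the expected time is
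$\mathcal{O}(n^{2})$.
\end{cor}

The hypothesis of \citet[Proposition~9]{LDL}, that each $\psi_{t}$ is within a
factor $E$ of $\gamma_{t}/\gamma_{t-1}$, implies the displayed condition with
$L=E^{n}$.

\section{Discussion\label{sec:discussion}}

\subsection{Related constructions}

The ingredients of Algorithm~\ref{alg:coin} are old. Driving a simple random
walk by a race between a known and an unknown coin is as in
\citet[Section~3.3]{H19}. Ratios of path counts have served as unbiased
estimators in sequential binomial sampling since \citet{GMS}; see also
\citet{DeG}. Identity (\ref{eq:intro}) also has a familiar combinatorial
meaning. The walk encodes a Galton--Watson tree with $A$ edges, whose
offspring distribution is geometric with mean $u/d$. Given $A=n$ this is a
uniform plane tree, and its mean root degree is $3n/(n+2)$ \citep[see][]{DZ}.
We therefore claim no novelty for the identity itself. What we use is that
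this estimator of $u/d$ is \emph{bounded}, although the root degree is not,
and so it can be turned into a coin.

The factory closest in spirit that we know of appears in Appendix~Q of the
preprint \citet{Tilt}. It combines a stopping rule based on counts with
acceptance weights obtained by Lagrange inversion. It simulates $Cp/(1-2p)$
for $C\geq1$ and $p\leq1/(100\lceil10^{5}C\rceil)$. We have not found
Algorithm~\ref{alg:coin}, or a proof of Theorem~\ref{thm:main} along these
lines, in the literature.

\subsection{Remarks}

The same identity gives a linear factory. Suppose that $Cp\leq1-\delta$ with
$C,\delta>0$ known. Choose $k$ with $k/(k+2)>1-\delta$ and put
$\lambda:=C(k+2)/k$. In each round, step down with probability
$1/(1+\lambda)$, and otherwise flip the $p$-coin and add the result to $S$ and
$A$. The odds of an upward step are then $\lambda p<1$, so by
(\ref{eq:identity}) below the output has mean $Cp$.

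The stages in Huber's factory do have an advantage near the boundary. As
$\epsilon\uparrow\beta$ our bounds grow like $(1-\epsilon/\beta)^{-2}$, whereas
his grows like $(1-\epsilon/\beta)^{-1}$. This has no effect on the cost of
perfect simulation, because $\epsilon$ is chosen by the user and can be a
fixed fraction of $\beta$.

\appendix

\section{Proofs}

\subsection{Proofs of Propositions~\ref{prop:regen} and~\ref{prop:coin} and
Theorem~\ref{thm:main}\label{app:main}}

\begin{proof}[Proof of Proposition~\ref{prop:regen}]
Let $K(x,\cdot):=\Pi(x,\cdot)-\epsilon\delta_{a}$, a non-negative kernel of
total mass $1-\epsilon$. Invariance of $\pi$ reads
$\pi=\epsilon\delta_{a}+\pi K$. Iterating this $m$ times leaves a remainder
$\pi K^{m}$ of mass $(1-\epsilon)^{m}\to0$, so
\begin{equation}
\pi(B)=\sum_{j\geq0}\epsilon K^{j}(a,B),\qquad B\in\mathcal{B}(\mathsf{X}).
\label{eq:mixture}
\end{equation}

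A trial from $x$ is marked with probability $\epsilon$, and is unmarked with
$Y\in B$ with probability $K(x,B)$. The $j$th term of (\ref{eq:mixture}) is
therefore the probability that Algorithm~\ref{alg:imp} makes exactly $j$
unmarked trials and outputs a point of $B$. Algorithm~\ref{alg:multi} makes
$j$ moves with probability $\epsilon(1-\epsilon)^{j}$, each with kernel
$K/(1-\epsilon)$, which gives the same term. Hence both outputs have law
$\pi$.

The expected number of trials is $1/\epsilon$ in Algorithm~\ref{alg:imp}, and
$\mathbb{E}(J)/(1-\epsilon)=1/\epsilon$ in Algorithm~\ref{alg:multi}. Given
the past, a trial from $x$ has expected cost at most
$1+p(x)\cdot c/p(x)=1+c$. Whether a trial is run depends only on the past, so
the expected total cost is at most $(1+c)/\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coin}]
Let $T$ be the number of rounds and $S_{t}$ the value of $S$ after $t$ rounds.
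Each round lowers $S$ by $(p-\theta)/(1+\theta)$ in conditional expectation,
so for every $t$,
\[
0\leq\mathbb{E}(S_{T\wedge t})
=k-\frac{p-\theta}{1+\theta}\,\mathbb{E}(T\wedge t).
\]
Thus $\mathbb{E}(T)\leq k(1+\theta)/(p-\theta)<\infty$. A round uses a flip
with probability $1/(1+\theta)$, so the expected number of flips is at most
$k/(p-\theta)$.

Ignoring the rounds in which it does not move, $S$ is a simple random walk
that steps up with probability $u:=\theta/(\theta+p)$ and down with
probability $d:=p/(\theta+p)$. Write $\mathbb{P}_{k}$ for its law when started
at $k$. The final value of $A$ is $n$ exactly when the walk goes from $k$ to
$1$ in $2n+k-1$ steps without touching $0$, and then steps down. There are
$\binom{2n+k-1}{n}$ paths of that length from $k$ to $1$. Reflection after the
first visit to $0$ matches those that touch $0$ with the
$\binom{2n+k-1}{n-1}$ paths from $k$ to $-1$. Subtracting gives the classical
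ballot formula \citep[Chapter~III]{Fel},
\[
\mathbb{P}_{k}(A=n)=\frac{k\,(2n+k-1)!}{n!\,(n+k)!}\,u^{n}d^{\,n+k},
\qquad n\geq0.
\]
Consequently, for $n\geq1$,
\[
\frac{n}{n+k+1}\,\mathbb{P}_{k}(A=n)
=\frac{k\,(2n+k-1)!}{(n-1)!\,(n+k+1)!}\,u^{n}d^{\,n+k}
=\frac{k}{k+2}\cdot\frac{u}{d}\cdot\mathbb{P}_{k+2}(A=n-1).
\]
The walk started at $k+2$ also reaches $0$ almost surely, so the probabilities
on the right sum to one. Summing over $n\geq1$ gives
\begin{equation}
\mathbb{E}_{k}\left[\frac{A}{A+k+1}\right]=\frac{k}{k+2}\cdot\frac{u}{d}.
\label{eq:identity}
\end{equation}
The left side is the probability of output $1$, and $u/d=\theta/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p\geq\beta$. By Proposition~\ref{prop:coin}, Algorithm~\ref{alg:coin}
flips an $\epsilon/p$-coin using on average at most $k/(p-\theta)\leq c/p$
flips, where $c:=k\beta/(\beta-\theta)$. Now apply
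Proposition~\ref{prop:regen}. If $\epsilon=\beta/6$ and $k=1$, then
$\theta=\beta/2$, $c=2$ and $(1+c)/\epsilon=18/\beta$.
\end{proof}

\subsection{Proofs for Sections~\ref{sub:early} and~\ref{sec:fk}}

Theorem~\ref{thm:main} does not depend on the two proofs below.

\begin{proof}[Proof of Proposition~\ref{prop:early}]
Put $r:=\theta/p=u/d\leq1$, and let $A$ be the final count when the walk is
run all the way to $0$. The proof of (\ref{eq:identity}) needs only that the
walk reaches $0$ from every positive state, which is also true when $r=1$. The
early stop does not change the output, so the first claim follows.

With the early stop, a $j$th upward step is taken if and only if $A\geq j$ and
$U\geq(j-1)/(j+k)$. The expected number of upward steps is therefore $(k+1)I$,
where
\[
I:=\mathbb{E}_{k}\sum_{j=1}^{A}\frac{1}{j+k}
=\int_{0}^{1}\frac{s^{k}-\mathbb{E}_{k}(s^{A+k})}{1-s}\,{\rm d}s.
\]
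Let $y=y(s):=\mathbb{E}_{1}(s^{A+1})$, the generating function of the number
of downward steps in a descent from $1$ to $0$. It is an increasing bijection
of $[0,1]$. A descent from $k$ consists of $k$ independent descents by one
level, so $\mathbb{E}_{k}(s^{A+k})=y^{k}$. Conditioning on the first step
gives $(1+r)y=s+ry^{2}$, that is, $s=y+ry(1-y)$. Hence
\begin{gather*}
s^{k}-y^{k}\leq k(s-y)=kry(1-y),\qquad1-s=(1-y)(1-ry),\\
\frac{{\rm d}s}{{\rm d}y}=1+r-2ry\leq2(1-ry).
\end{gather*}
Changing variables gives $I\leq\int_{0}^{1}2kry\,{\rm d}y=kr$. Each round is
$\theta$ times as likely to be an upward step as to be a flip. The expected
number of flips is therefore $(k+1)I/\theta\leq k(k+1)/p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fk}]
We have $\check{\gamma}_{t}=(\gamma_{t}+\psi_{1}\cdots\psi_{t})/2$. The ratio
$\check{\gamma}_{t}/\check{\gamma}_{s-1}$ thus lies between
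$\gamma_{t}/\gamma_{s-1}$ and $\psi_{s}\cdots\psi_{t}$, and so is at least
$L^{-1}$ times either of them. The conditional expectation in the definition
of $\check{F}$ is at most $F\gamma_{t}/\gamma_{s-1}$ for $z\in\mathsf{Z}$, and
equals $\psi_{s}\cdots\psi_{t}$ for $z=a$. Since
$F\geq\sup_{z}G_{1}(z)/\gamma_{1}\geq1$, it follows that
$\check{F}\leq\bar{F}L$. Applying (\ref{eq:alv}) to the extended model,
\[
\check{P}_{N}(x,\cdot)\geq(1+1/n)^{-n}\check{\pi}\geq e^{-1}\check{\pi}.
\]
The measure $\check{\pi}$ is a mixture of $\pi$ and the point mass at
$(a,\ldots,a)$, and both weights are at least $1/(1+L)$.
Theorem~\ref{thm:main} therefore applies to $\check{P}_{N}$ with
$\beta=1/\{e(1+L)\}$. Run the sampler independently until its output differs
from $(a,\ldots,a)$. That output has law $\pi$, and the expected number of
runs is at most $1+L$. Wald's identity gives the stated cost.
\end{proof}

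\end{document}
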